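# Tight lower bounds for deterministic Newton-type methods in infinity norm optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic methods that access their linear constraints only by minimizing strictly convex quadratic functions over them, that is, by solving Newton systems. For infinity norm regression over a $d$-dimensional subspace of $\mathbb R^N$, with relative accuracy $\epsilon\le N^{-2}$, we prove that the optimal number of systems has order exactly $\min\{d,N-d,\sqrt N\ln(1/\epsilon)\}$. In this model, no barrier for the cone, scaling or step rule improves the classical square-root bound, except by solving about as many systems as there are variables or equations. We also prove the lower bound $\Omega((N/\epsilon)^{1/3})$ for $N^{-1/2}\le\epsilon\le1$. For constant-factor $p$-norm regression we prove the lower bound $\Omega(N^{|p-2|/(2p+|p-2|)})$, which matches the known algorithms up to logarithmic factors for each fixed $p$. Finally, two-stage stochastic infinity norm programs with $K$ scenarios and cone dimensions $n$ and $m$ require $\Omega(\min\{n,\sqrt{n+Km}\ln(1/\epsilon)\})$ systems when $\epsilon\le(n+Km)^{-2}$.

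**Keywords:** Infinity norm optimization, Interior-point methods, Oracle complexity, Reweighted least squares, Stochastic programming

**AMS Subject classification:** 90C05, 90C15, 90C51, 90C60

## 1. Introduction

This paper asks how many Newton systems must be solved to compute

$$\operatorname{dist}_p(b,L)\triangleq\min\{t:\ (t;b-z)\in\mathcal C_p^{N+1},\ z\in L\}.\tag{1}$$

Here $L$ is a linear subspace of $\mathbb R^N$, $N\ge2$, and $\mathcal C_p^{N+1}\triangleq\{(t;x):t\ge\|x\|_p\}$ is the $p$-th order cone. The main case is the infinity norm cone $\mathcal I^{N+1}\triangleq\mathcal C_\infty^{N+1}$. We ask the same question for the two-stage problem

$$\begin{array}{ll}\min& c^{\mathsf T}x+\sum_{j=1}^K d^{(j)\mathsf T}y^{(j)}\\ \text{s.t.}& Ax=b,\quad x\in\mathcal I^n,\\ &W^{(j)}y^{(j)}=q^{(j)}+T^{(j)}x,\quad y^{(j)}\in\mathcal I^m,\quad j=1,\dots,K.\end{array}\tag{2}$$

Alzalg and Tamsaouete [4] give a short-step method for (2) with $\mathcal O(\sqrt{n+Km}\ln(\mu^0/\epsilon))$ iterations, where $\mu^0$ is the initial barrier parameter. They observe that their bounds depend on the rank of the cones just as in linear, second-order cone and semidefinite programming. The square root goes back to Renegar [16] and to Nesterov and Nemirovskii [14]. We show that it is forced by the information that Newton systems provide.

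**Definition 1.** A *query* is a strictly convex quadratic function $\phi$, and its *answer* is $\arg\min_{z\in L}\phi(z)$. A *method* is a deterministic rule that knows $b$, learns about $L$ only through adaptive queries, and may perform unlimited computation between them. It is *$\Gamma$-approximate* if it always outputs a number between $\operatorname{dist}_p(b,L)$ and $\Gamma\operatorname{dist}_p(b,L)$. We write $\mathsf Q_p(N,\Gamma)$ for the least worst-case number of queries of such a method, and $\mathsf Q_p(N,d,\Gamma)$ if $\dim L=d$ is known.

The Hessian of a query may be dense and arbitrarily ill-conditioned. The model therefore contains primal and dual barrier methods with any barrier for the cone, and primal–dual methods with any symmetric positive definite scaling. It also contains long steps, line searches, higher-order corrections and reweighted least squares. Each right-hand side counts as one query. Methods that use randomness or read individual matrix entries are excluded.

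At low accuracy, fewer than $\sqrt N$ queries suffice. Width reduction, introduced for flows by Christiano et al. [7], gives about $N^{1/3}$ queries for $p\in\{1,\infty\}$ (see Ene and Vladu [9]). For $1<p<\infty$, Bubeck et al. [5] obtained the exponent $|1/2-1/p|$. Adil et al. [1, 2] reduced it to $|p-2|/(2p+|p-2|)$.

The earlier lower bounds concern particular methods or other oracles. Todd and Ye [18] proved an $N^{1/3}$ bound for a class of long-step methods. Deza et al. [8] nearly reached $\sqrt N$ for methods that follow the logarithmic central path. Allamigeon et al. [3] showed that path-following with any self-concordant barrier is not strongly polynomial. Lower bounds on barrier parameters [5, 15] limit one kind of analysis, and the algorithms of [1, 5] circumvent them. The closest results in spirit are those of Carmon et al. [6] for ball optimization oracles, and of Kornowski and Shamir [10] for deterministic methods that use matrix-vector products. We know of no earlier matching lower bound that allows arbitrary reweighted solves.

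We use a resisting oracle in the sense of Nemirovski and Yudin [13]. We will see that every query has an answer in which both the minimizer and the gradient have large entries of both signs on a few unused coordinates. These entries let us repair a primal certificate and a dual certificate at the same time, at the price of a factor $1+\mathcal O(N^{-1/2})$ in their size. Spreading one of the repairs over a block of coordinates gives the low-accuracy exponents.

Section 2 describes the algebra of the hard subspaces, and Section 3 constructs the answer to one query. Section 4 composes these answers. Section 5 states the complexity results, and Section 6 applies them to (2) and to symmetric cones. Section 7 concludes. The complexity proofs are completed in Appendix A. We have not optimized the absolute constants.

## 2. The algebraic structure of the hard subspaces

Coordinates are indexed from $0$. We write $x=(x_0;\bar x)$ and $e_0=(1;0)$. For an index set $S$, we write $\mathbf 1_S$ for its indicator vector and $x_S$ for the restriction of $x$ to $S$. We identify $\mathbb R^S$ with the vectors that vanish outside $S$. The norm $\|\cdot\|$ is Euclidean.

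A point $z$ is the answer to $\phi$ if and only if

$$z\in L\quad\text{and}\quad\nabla\phi(z)\perp L.\tag{3}$$

**Lemma 1.** *Let $\phi$ be a query on a space $Z$.*

1. *If $\pi:Z\to Z'$ is linear and onto, there are a query $\phi'$ and an affine map $\Theta$ such that $\arg\min_{\pi^{-1}(L')}\phi=\Theta(\arg\min_{L'}\phi')$ for all subspaces $L'\subseteq Z'$.*
2. *If $B$ is an injective affine map into $Z$, then $\arg\min_{B(L)}\phi=B(\arg\min_L\phi\circ B)$.*
3. *If $\phi^*$ is the convex conjugate of $\phi$, then $\arg\min_L\phi=\nabla\phi^*(\arg\min_{L^\perp}\phi^*)$.*

**Proof.** For item 1, let $\Theta(v)$ minimize $\phi$ on $\pi^{-1}(v)$. The map $\Theta$ is affine and injective, so $\phi'=\phi\circ\Theta$ is a query. Item 2 is immediate. Item 3 follows from (3), because $\nabla\phi^*$ is the inverse of $\nabla\phi$. □

Thus adding free variables, applying a known injective affine map, or passing to $L^\perp$ does not change the number of queries.

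Let $I,J,R$ partition an index set $E$. Let $y,z\in\mathbb R^E$ satisfy $y\perp z$, $y_I\ne0$ and $z_J\ne0$. For a subspace $L'\subseteq\mathbb R^R$, define

$$\Lambda(L')\triangleq\mathbb Rz+\{x\in\mathbb R^E:\ x_J=0,\ x_R\in L',\ x\perp y\}.\tag{4}$$

**Lemma 2.** *The map $\Lambda$ has the following properties.*

1. *$z\in\Lambda(L')\subseteq y^\perp$ and $\dim\Lambda(L')=\dim L'+|I|$.*
2. *A query to $\Lambda(L')$ reduces to one query to $L'$, by a rule independent of $L'$.*
3. *If $w_I=0$, $w_R\perp L'$ and $w\perp z$, then $w\perp\Lambda(L')$.*

**Proof.** The inclusions in item 1 follow from $y\perp z$. The sum in (4) is direct because $z_J\ne0$. Since $y_I\ne0$, every $x_R$ extends to a vector $x\perp y$ with $x_J=0$, and the extensions form an affine space of dimension $|I|-1$. This gives the dimension formula.

It also shows that $\pi(\lambda z+x)\triangleq x_R$ is a well-defined linear map from $\Lambda(\mathbb R^R)$ onto $\mathbb R^R$. As $\Lambda(L')=\pi^{-1}(L')$, item 2 follows from Lemma 1.

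For item 3, every $x$ in (4) satisfies $\langle w,x\rangle=\langle w_R,x_R\rangle=0$. □

## 3. The answer associated with a query

Fix an integer $k\ge1$ and a set $P\subseteq E$, called the *pool*, of size $s\ge10^9k$. Put $\gamma=k/s$. Let $\Pi$ be the orthogonal projector onto the vectors that are supported on $P$ and sum to zero. For nonempty $S\subseteq P$, define

$$h_S\triangleq\Pi\mathbf 1_S/\sqrt{|S|},\qquad\text{so that}\quad\|h_S\|^2=1-|S|/s.$$

A *pattern* is a quadruple $(I^+,I^-,J^+,J^-)$ of disjoint subsets of $P$ with sizes $k,k,1,1$.

**Lemma 3.** *Let $S$ and $S'$ be two different members of a uniformly random pattern.*

1. *$\mathbb E\,h_Sh_S^{\mathsf T}=\frac{1-|S|/s}{s-1}\Pi\preceq\frac1s\Pi$.*
2. *$\mathbb E\langle Mh_S,h_{S'}\rangle^2\le3\gamma$ for every fixed matrix $M$ of operator norm at most $1$.*

**Proof.** The matrix $\mathbb E\,h_Sh_S^{\mathsf T}$ is supported on $P$, is invariant under permutations of $P$, and annihilates $\mathbf 1_P$. Hence it is a multiple of $\Pi$, and its trace determines the factor.

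For item 2, condition on $S$ and put $a=\Pi Mh_S$. Then $\|a\|\le1$ and

$$\langle Mh_S,h_{S'}\rangle=|S'|^{-1/2}\sum_{i\in S'}a_i,$$

where $S'$ is sampled without replacement from $P\setminus S$. The variance is at most $1/(s-|S|)\le2\gamma$. Since $|\sum_{P\setminus S}a_i|=|\sum_Sa_i|\le\sqrt{|S|}$, the mean has absolute value at most $\sqrt{|S||S'|}/(s-|S|)\le2\gamma$. The second moment is therefore at most $2\gamma+4\gamma^2\le3\gamma$. □

**Definition 2.** A pattern is *admissible* for a query $\phi$ if there is a point $z$ such that, with $y=-\nabla\phi(z)$,

$$y\perp z,\qquad\pm\langle y,h_{I^\pm}\rangle>\tfrac1{12}\|y\|,\qquad\pm\langle z,h_{J^\pm}\rangle>\tfrac1{12}\|z\|.\tag{5}$$

All of our lower bounds rest on the next lemma. Its proof uses Minty's parametrization of a monotone map [12].

**Lemma 4.** *For every query $\phi$ on $\mathbb R^E$ with $\nabla\phi(0)\ne0$, at least $1/300$ of the patterns are admissible.*

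**Proof.** Let $H$ be the Hessian of $\phi$, and let $M=(\mathrm{Id}+H)^{-1}$, so that $0\prec M\prec\mathrm{Id}$. Multiplying $\phi$ by a positive number does not affect admissibility. As this number runs from $0$ to $\infty$, the matrix $M$ moves continuously from $\mathrm{Id}$ to $0$. We may thus assume that

$$\operatorname{trace}(M\Pi)=(s-1)/2.$$

Put $g=-M\nabla\phi(0)\ne0$.

*Step 1: the point $z$.* Given a pattern, let $v=h_{J^+}-h_{J^-}-h_{I^+}+h_{I^-}$. Then $\|v\|=2$. For $\lambda\ge0$, set

$$z=g+\lambda Mv,\qquad y=g-\lambda(\mathrm{Id}-M)v.\tag{6}$$

Then $z-y=\lambda v$ and $y=-\nabla\phi(z)$. The quantity $\langle y,z\rangle$ is a quadratic polynomial in $\lambda$. It is positive at $0$, and its leading coefficient $-\langle M(\mathrm{Id}-M)v,v\rangle$ is negative. Let $\lambda$ be its positive root. Then $\|y\|^2+\|z\|^2=4\lambda^2$, so

$$\|y\|\le2\lambda,\qquad\|z\|\le2\lambda,\qquad\|g\|\le4\lambda.\tag{7}$$

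*Step 2: the diagonal terms.* Call a $k$-set $I$ good if $\langle(\mathrm{Id}-M)h_I,h_I\rangle\ge1/4$. Call a singleton $J$ good if $\langle Mh_J,h_J\rangle\ge1/4$. Both quantities lie in $[0,1]$, and both have mean at least $(1-\gamma)/2$ by Lemma 3. Hence each member of a random pattern is good with probability at least $0.3$.

Draw ten disjoint random $k$-subsets of $P$, and let $X$ count the good ones. Since $\mathbb EX\ge3$, exchangeability and Jensen's inequality give

$$\Pr(I^+\text{ and }I^-\text{ are good})=\mathbb E[X(X-1)]/90\ge1/15.$$

Given $I^\pm$, both singletons are good with probability at least $(0.3-3\gamma)^2\ge1/16$. So all four members are good with probability at least $1/240$.

*Step 3: the other terms.* Expand $\langle y,h_{I^\pm}\rangle$ and $\langle z,h_{J^\pm}\rangle$ using (6). Besides its diagonal term, each expansion involves three terms of the kind in Lemma 3(2), with matrix $M$ or $\mathrm{Id}-M$. It also involves one term $\langle g/\|g\|,h_S\rangle$. These sixteen random variables have second moments at most $3\gamma$. The probability that one of them exceeds $1/100$ in absolute value is at most $16\cdot3\gamma\cdot10^4<1/2000$.

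With probability at least $1/240-1/2000>1/300$, all four members are good and all sixteen terms are small. In that event, (7) gives

$$\pm\langle y,h_{I^\pm}\rangle,\ \pm\langle z,h_{J^\pm}\rangle\ \ge\ \lambda\left(\tfrac14-\tfrac3{100}-\tfrac4{100}\right)>\tfrac{2\lambda}{12}.$$

This implies (5). □

## 4. The composite subspaces

We now play against a method that makes $T$ queries. The pools, scalings and patterns in Procedure 1 are specified in Propositions 1 and 2.

> **Procedure 1: The resisting oracle.** Set $E_1=\{0,\dots,N-1\}$. For $t=1,\dots,T$:
>
> 1. Reduce the $t$-th query to a query $\phi_t$ on $\mathbb R^{E_t}$, by applying Lemma 2(2) to $\Lambda_1,\dots,\Lambda_{t-1}$.
> 2. Choose a pool $P_t\subseteq E_t\setminus\{0\}$ of size $s$. Choose a symmetric positive definite matrix $D_t$ that fixes $e_0$, fixes the zero-sum vectors supported on $P_t$, and multiplies $\mathbf 1_{P_t}$ by $k^{-1/4}$.
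> 3. Choose a pattern $(I_t^\pm,J_t^\pm)$ that is admissible for $\phi_t\circ D_t^{-1}$, with vectors $\hat z,\hat y$ as in (5). Answer $\phi_t$ by $D_t^{-1}\hat z$.
> 4. Set $\hat z_t=\hat z/\|\hat z\|$, $\hat y_t=\hat y/\|\hat y\|$, $z_t=D_t^{-1}\hat z_t$ and $y_t=D_t\hat y_t$. Define $\Lambda_t$ by (4), using $y_t$, $z_t$, $I=I_t^+\cup I_t^-$ and $J=J_t^+\cup J_t^-$. Set $E_{t+1}=E_t\setminus(I\cup J)$.

If $\nabla\phi_t(0)=0$, the answer to $\phi_t$ is $0$ for every subspace. We then give this answer and construct $\Lambda_t$ from any query with nonzero gradient at $0$.

Put $u_t=\mathbf 1_{P_t}/\sqrt s$ and $\beta=k^{1/4}/\sqrt s<1/30$. For a $k$-set $I$ and a singleton $J$ in $P_t$, the choice of $D_t$ gives

$$D_t\mathbf 1_I/\sqrt k=h_I+\beta u_t,\qquad D_t^{-1}\mathbf 1_J=h_J+\beta u_t.\tag{8}$$

Together with (5), this yields

$$\pm\langle y_t,\mathbf 1_{I_t^\pm}\rangle/\sqrt k>\tfrac1{20},\qquad\pm\langle z_t,\mathbf 1_{J_t^\pm}\rangle>\tfrac1{20}.\tag{9}$$

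In particular, $\Lambda_t$ is well defined.

**Lemma 5.** *Let $L'_+\ni e_0$ and $L'_-\perp e_0$ be subspaces of $\mathbb R^{E_{T+1}}$, and put $L^\pm=\Lambda_1\circ\dots\circ\Lambda_T(L'_\pm)$. Then $\dim L^\pm=2kT+\dim L'_\pm$, and all answers of Procedure 1 are correct for both $L^+$ and $L^-$.*

*Moreover, there are sets $I_t\in\{I_t^+,I_t^-\}$ and $J_t\in\{J_t^+,J_t^-\}$, and vectors*

$$x^t=e_0+\sum_{\tau\ge t}\zeta_\tau\mathbf 1_{I_\tau}/\sqrt k,\qquad w^t=e_0+\sum_{\tau\ge t}\eta_\tau\mathbf 1_{J_\tau},$$

*such that $x^1\in L^+$, $w^1\perp L^-$, and*

$$0\le\zeta_t\le20|\langle y_t,x^{t+1}\rangle|,\qquad0\le\eta_t\le20|\langle z_t,w^{t+1}\rangle|.\tag{10}$$

**Proof.** The first two assertions follow from Lemma 2(1) and (3).

Construct the vectors backwards from $x^{T+1}=w^{T+1}=e_0$. By (9), one of the two choices of $I_t$ admits a coefficient $\zeta_t$ as in (10) that makes $x^t\perp y_t$. The vector $x^t$ vanishes on $J_t^\pm$ and restricts to $x^{t+1}$ on $E_{t+1}$. By (4), it belongs to $\Lambda_t\circ\dots\circ\Lambda_T(L'_+)$. In the same way, we make $w^t\perp z_t$ and apply Lemma 2(3). □

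We call $(L^+,L^-)$ a *fooling pair*. The nonnegative vectors $x^1=(1;\bar x)$ and $w^1=(1;\bar w)$ are its *certificates*. It remains to keep them small. The first strategy is suited to high accuracy.

**Proposition 1.** *Let $N\ge4\cdot10^9$, $T\le N/16$ and $2T<d<N-2T$. Every method with $T$ queries has a fooling pair of dimension $d$ with*

$$\|\bar x\|_1,\ \|\bar w\|_1\le\sqrt N\,e^{80T/\sqrt N}.$$

**Proof.** Take $k=1$, $s=10^9$ and $D_t=\mathrm{Id}$. We maintain positive prices $a^t\in\mathbb R^{E_t}$, starting from $a^1=\mathbf 1$. Let $P_t$ consist of the $s$ cheapest coordinates in $E_t\setminus\{0\}$. Since $|E_t|-s\ge N/2$, each of them has price at most $\rho_t\triangleq2\|a^t\|_1/N$.

Choose any admissible pattern. Let $a^{t+1}$ be the restriction to $E_{t+1}$ of

$$a^t+20\rho_t(|y_t|+|z_t|).$$

As $y_t$ and $z_t$ are unit vectors, $\|a^{t+1}\|_1\le(1+80/\sqrt N)\|a^t\|_1$. Hence $\rho_t\le2(1+80/\sqrt N)^{t-1}$. By (10),

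$$\langle a^t,x^t\rangle\le\langle a^t,x^{t+1}\rangle+20\rho_t\langle|y_t|,x^{t+1}\rangle\le\langle a^{t+1},x^{t+1}\rangle.$$

It follows that

$$1+\|\bar x\|_1\le a_0^{T+1}\le1+40\sum_{t=1}^T\rho_t\le1+\sqrt N\,e^{80T/\sqrt N}.$$

The same argument bounds $\|\bar w\|_1$. Finally, $|E_{T+1}|=N-4T$, so both $L'_+$ and $L'_-$ can be chosen of dimension $d-2T$. □

The second strategy bounds every coefficient by a constant.

**Proposition 2.** *Let $T,k\ge1$ and $N\ge3\cdot10^9\,T\max\{k,T\sqrt k\}$. Every method with $T$ queries has a fooling pair such that*

- *$\bar x$ has at most $kT$ nonzero entries, each at most $40/\sqrt k$;*
- *$\bar w$ has at most $T$ nonzero entries, each at most $40$.*

**Proof.** Let $s=\lceil10^9\max\{k,T\sqrt k\}\rceil$, and fix disjoint pools $P_1,\dots,P_T$ in advance. Let $D_t$ multiply $u_t,\dots,u_T$ by $k^{-1/4}$ and fix their orthogonal complement. Then (8) holds for $D_t$ on each later pool $P_\tau$ as well, with $u_\tau$ in place of $u_t$. In each round, choose the pattern uniformly at random among the admissible ones.

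For $\tau>t$, define

$$\alpha_{t\tau}\triangleq\left(\|(\hat y_t)_{P_\tau}\|^2+\|(\hat z_t)_{P_\tau}\|^2\right)^{1/2}.$$

Then $\sum_\tau\alpha_{t\tau}^2\le2$ and $\sum_\tau\alpha_{t\tau}\le\sqrt{2T}$. Let $\xi_{t\tau}$ be the largest of the four numbers $|\langle\hat y_t,h_{I_\tau^\pm}\rangle|$ and $|\langle\hat z_t,h_{J_\tau^\pm}\rangle|$. By (8) and (10),

$$\zeta_t\le20\Big(1+\sum_{\tau>t}(\xi_{t\tau}+\beta\alpha_{t\tau})\zeta_\tau\Big).\tag{11}$$

The same inequality holds for the $\eta_t$.

Let $\mathbb E_\tau$ denote expectation conditional on the rounds before $\tau$. By Lemma 4, restricting to admissible patterns multiplies the mean of a nonnegative variable by at most $300$. Lemma 3(1) therefore gives

$$\mathbb E_\tau\xi_{t\tau}^2\le600\,\alpha_{t\tau}^2/s.$$

Consequently,

$$\sum_{\tau>t}\mathbb E_\tau\xi_{t\tau}\le\sqrt{1200\,T/s}<\tfrac1{120},\qquad\sum_{\tau>t}\beta\alpha_{t\tau}\le\sqrt{2T\sqrt k/s}<\tfrac1{120}.$$

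The martingale sum $\sum_{\tau>t}(\xi_{t\tau}-\mathbb E_\tau\xi_{t\tau})$ has variance at most $1200/s$. By Chebyshev's inequality, the probability that it exceeds $1/120$ for some $t$ is at most $1200\cdot120^2\,T/s<1$.

Fix an outcome in which this does not happen. For every $t$, the coefficients $\xi_{t\tau}+\beta\alpha_{t\tau}$ in (11) then sum to at most $1/40$. Backward induction gives $\zeta_t,\eta_t\le40$. □

## 5. The complexity results

All constants in this section are absolute. We begin with high accuracy.

**Theorem 1.** *If $1\le d\le N-1$ and $0<\epsilon\le N^{-2}$, then*

$$\mathsf Q_\infty(N,d,1+\epsilon)=\Theta\left(\min\{d,\ N-d,\ \sqrt N\ln(1/\epsilon)\}\right).$$

*The lower bound already holds for deciding whether $L$ contains a strictly positive vector, under the promise that if it does, it contains one with all entries in $[1,1+1/\epsilon]$.*

**Proof.** See Sub-appendix A.1. □

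The second assertion makes Theorem 1 a lower bound for linear programming feasibility. The next two theorems concern lower accuracy.

**Theorem 2.** *If $N^{-1/2}\le\epsilon\le1$, then $\mathsf Q_\infty(N,1+\epsilon)=\Omega\big((N/\epsilon)^{1/3}\big)$.*

**Theorem 3.** *Let $1\le p\le\infty$, $\sigma=|1/2-1/p|$ and $\Gamma\ge1$. Then*

$$\mathsf Q_p(N,\Gamma)=\Omega\left((N^\sigma/\Gamma)^{1/(1+\sigma)}\right).$$

**Proof of Theorems 2 and 3.** See Sub-appendix A.2. □

The exponent $\sigma/(1+\sigma)$ equals $|p-2|/(2p+|p-2|)$, and it is $1/3$ for $p\in\{1,\infty\}$. Table 1 compares the lower bounds with known algorithms. We do not claim that Theorem 2 is tight between its two endpoints.

**Table 1.** Orders of the number of queries for a $(1+\epsilon)$-approximation. The symbol $\widetilde{\mathcal O}$ hides factors logarithmic in $N$.

| Norm | Accuracy | Lower bound | Upper bound |
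|---|---|---|---|
| $p=\infty$ | $\epsilon\le N^{-2}$ | $\min\{N,\sqrt N\ln(1/\epsilon)\}$ | the same ([14, 16] and A.1) |
| $p=\infty$ | $N^{-2}\le\epsilon\le N^{-1/2}$ | $\sqrt N$ | $\sqrt N\ln N$ [14, 16] |
| $p\in\{1,\infty\}$ | fixed $\epsilon$ | $N^{1/3}$ | $\widetilde{\mathcal O}(N^{1/3})$ [9] |
| fixed $p\in(1,\infty)$ | fixed $\epsilon$ | $N^{\sigma/(1+\sigma)}$ | $\widetilde{\mathcal O}(N^{\sigma/(1+\sigma)})$ [1, 2] |

**Remark 1 (Access through a matrix).** Suppose that $L$ is the range of a hidden matrix $A$ with orthonormal columns. Suppose also that a method may request $A\xi$, $A^{\mathsf T}y$ and $(A^{\mathsf T}HA)^{-1}\xi$ for any $H\succ0$. The lower bounds keep their order.

To see this, let $U$ be the intersection of the subspaces that Procedure 1 can still produce. It contains all past answers, and its dimension grows in every round. Maintain $A$ as an isometry from a subspace of $\mathbb R^d$ onto $U$. If a request involves a vector $\xi$ outside that subspace, play one extra round and extend the isometry to $\xi$. This determines $A\xi$. The other two requests are answered by the preimages under $A$ of the answers to the queries $\frac12\|z-y\|^2$ and $\frac12z^{\mathsf T}Hz-\langle A\xi,z\rangle$. Each request thus costs at most two rounds. At the end, choose $L^+$ and $L^-$ of equal dimension and extend the isometry onto each.

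**Remark 2 (Randomization).** The randomized method of Lee and Sidford [11] solves linear programs of rank $d$ with $\widetilde{\mathcal O}(\sqrt d\ln(1/\epsilon))$ linear systems. For $N=d^2$ and $\epsilon=N^{-2}$, Theorem 1 shows that a deterministic method needs $\Omega(d)$. Their bound therefore cannot be attained deterministically from linear solves and matrix-vector products alone.

## 6. Applications

We return to problem (2). A method now knows the costs and the cones. A query minimizes a strictly convex quadratic function of $(x,y^{(1)},\dots,y^{(K)})$ subject to the linear equations of (2).

**Theorem 4.** *Let $n,m\ge2$, $K\ge1$ and $0<\epsilon\le(n+Km)^{-2}$. Suppose that a deterministic method approximates the optimal value of (2) within a factor $1+\epsilon$ whenever this value lies in $[0,1]$. Then in the worst case it makes*

$$\Omega\left(\min\{n,\ \sqrt{n+Km}\,\ln(1/\epsilon)\}\right)$$

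*queries.*

**Proof.** See Sub-appendix A.3. □

Hence, in this model and at these accuracies, the order $\sqrt{n+Km}\ln(1/\epsilon)$ of the short-step bound in [4] cannot be improved as long as it is $\mathcal O(n)$.

**Example 1 (Symmetric cones).** Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra with rank $r\ge2$ and identity $e$. Consider the program

$$\min\{t:\ te\pm(b-z)\in\mathcal K,\ z\in L\}$$

over $\mathcal K\times\mathcal K$. If $b$ and $L$ lie in the span of a Jordan frame, this is (1) with $p=\infty$ and $N=r$. By Lemma 1 and Theorem 1, it requires $\Omega(\min\{r,\sqrt r\ln(1/\epsilon)\})$ queries when $\epsilon\le r^{-2}$. The square-root dependence on the rank in symmetric cone programming [17] is therefore also optimal in this model.

## 7. Conclusions

For deterministic methods that access their constraints through Newton systems, we have determined the order of complexity of high-accuracy infinity norm regression. For each fixed $p$, we have also determined the exponent of constant-accuracy $p$-norm regression. The exponent $1/2$ of interior-point methods and the exponent $1/3$ of width reduction arise from one construction, with different block sizes. A method that improves either exponent in these regimes must use randomness or more information about the constraint matrix.

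The present arguments do not cover randomized methods, for which the case $d\approx N/2$ is the main open question. They also leave open the dependence on $\epsilon$ for $1<p<\infty$, and the complexity of (2) when the first stage is small.

## Appendix A: Complexity proofs

Below, $c_0>0$ is a sufficiently small absolute constant, and $T$ is the integer part of $c_0$ times the claimed lower bound. We show that $T$ queries do not suffice. We may assume that $T\ge1$, since a method without queries cannot distinguish a zero optimal value from a positive one.

### A.1. High accuracy

We first turn certificates into a gap between optimal values. Let $X,Y>0$ be fixed in advance, and define the invertible linear map

$$B(z_0;\bar z)\triangleq\big(z_0/Y;\ (z_0/Y)\mathbf 1+\bar z\big).$$

**Lemma 6.** *Suppose that a fooling pair satisfies $\|\bar x\|_\infty\le X$ and $\|\bar w\|_1\le Y$, where $XY\le1/\epsilon$. Then $BL^+$ contains a vector with entries in $[1,1+1/\epsilon]$, while $BL^-$ contains no strictly positive vector. Moreover,*

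$$\operatorname{dist}_\infty(\mathbf 1,BL^+)\le\frac1{1+2\epsilon},\qquad\operatorname{dist}_\infty(\mathbf 1,BL^-)=1.$$

**Proof.** The entries of $YB(1;\bar x)$ lie in $[1,1+1/\epsilon]$. Multiplying this vector by $2\epsilon/(1+2\epsilon)$ gives the first distance bound.

The vector $(Y-\|\bar w\|_1;\bar w)$ is nonnegative and nonzero. Its inner product with $Bz$ is $z_0+\langle\bar w,\bar z\rangle$, which vanishes on $L^-$. So every vector of $BL^-$ has a nonpositive entry. The second distance is therefore at least $1$, and this value is attained at $0$. □

By Lemma 1, a method that queries $BL$ is also a method that queries $L$. It receives the same answers on the two instances of Lemma 6, so it cannot be $(1+\epsilon)$-approximate.

**Proof of Theorem 1.** Since $T\ge1$ and $c_0$ is small, the hypotheses of Proposition 1 hold, and $160T/\sqrt N\le\frac12\ln(1/\epsilon)$. Take $X=Y=\sqrt Ne^{80T/\sqrt N}$. Then $XY\le N\epsilon^{-1/2}\le1/\epsilon$, and Lemma 6 proves both lower bounds.

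For the upper bound, we give three methods.

*Using $d+1$ queries.* Maintain a subspace $U\subseteq L$, initially $\{0\}$. By duality, there is a vector $w\perp U$ with $\|w\|_1\le1$ and $\langle w,b\rangle=\operatorname{dist}_\infty(b,U)$. Project $w$ onto $L$. If the projection is zero, then $w\perp L$, so $\operatorname{dist}_\infty(b,L)=\operatorname{dist}_\infty(b,U)$. Otherwise the projection has positive inner product with $w$, and it enlarges $U$.

*Using $N-d+1$ queries.* Maintain a subspace $Z\supseteq L$, initially $\mathbb R^N$. Take a point of $Z$ nearest to $b$ in the infinity norm, and project it orthogonally onto $L$. Either the point lies in $L$ and is optimal, or the residual gives an equation of $L$ that lowers $\dim Z$.

*Using $\mathcal O(\sqrt N\ln(1/\epsilon))$ queries.* One query gives the least-squares solution $z^0$. Its residual $r=b-z^0$ satisfies $\|r\|\le\sqrt N\operatorname{dist}_\infty(b,L)$, and we may assume $r\ne0$. Use the barrier $-\sum_i\ln(t^2-(b-z)_i^2)$, whose parameter is $2N$. At $t^0=100\|r\|$ and $\mu^0=t^0/(2N)$, the Newton decrement is at most $\sqrt2\|r\|/t^0<0.02$. The short-step method [14] then reaches relative error $\epsilon$ in $\mathcal O(\sqrt N\ln(N/\epsilon))$ Newton steps. By Lemma 1, each step is one query. Since $\epsilon\le N^{-2}$, this is the required bound. □

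### A.2. Low accuracy

**Proof of Theorem 2.** Here $T\le c_0(N/\epsilon)^{1/3}\le c_0\sqrt N$. Take $k=\lceil(1600\,\epsilon T)^2\rceil$. Since $\sqrt k\le1+1600\,\epsilon T\le1601\,T$, we have

$$T\max\{k,T\sqrt k\}\le1601\,(T^2+1600\,\epsilon T^3)\le1601\,(c_0^2+1600\,c_0^3)N.$$

Thus Proposition 2 applies. With $X=40/\sqrt k$ and $Y=40T$, we have $XY\le1/\epsilon$. Lemma 6 completes the proof. □

**Proof of Theorem 3.** Let $q$ be the exponent conjugate to $p$. Put $r=\max\{p,q\}$ and $r'=\min\{p,q\}$, so that $1/r=1/2-\sigma$ and $1/r'=1/2+\sigma$.

Take $k=\lfloor N/(3\cdot10^9T)\rfloor$. Since $T\le c_0N^{1/3}$, we have $k\ge T^2$, so Proposition 2 applies. For an absolute constant $C$, it gives

$$\|\bar x\|_r\le40(kT)^{1/r}/\sqrt k\le CT^{1/2}N^{-\sigma},\qquad\|\bar w\|_{r'}\le40\,T^{1/2+\sigma}.$$

If $p\ge2$, we use this pair as it stands. If $p<2$, we use Lemma 1(3) to regard the method as querying the orthogonal complement. Applying Proposition 2 to that method and taking complements exchanges the roles of the two certificates.

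In either case we obtain indistinguishable subspaces $L^+\ni(1;v)$ and $L^-\perp(1;v')$ with $\|v\|_p\le X$ and $\|v'\|_q\le Y$. The numbers $X$ and $Y$ are the two bounds above, in the appropriate order, so they are known in advance. They satisfy

$$XY=40C\,T^{1+\sigma}N^{-\sigma}\le40Cc_0/\Gamma<1/(2\Gamma).$$

Let $B'(z_0;\bar z)=(z_0/Y;\bar z)$ and $b=e_0/Y$. By Lemma 1(2), we may apply the construction to the method acting on $(b,B'L)$. Then $\operatorname{dist}_p(b,B'L^+)\le X$.

The vector $(Y;v')$ is orthogonal to $B'L^-$, has inner product $1$ with $b$, and has $q$-norm at most $2Y$. By Hölder's inequality,

$$\operatorname{dist}_p(b,B'L^-)\ge\frac1{2Y}>\Gamma X.$$

No output is correct for both instances. □

### A.3. The two-stage problem

**Proof of Theorem 4.** If $K(m-1)<n-1$, then $n+Km\le3n$. In this case we fix the second-stage variables, embed (1) in the first stage, and apply Theorem 1 with $N=n-1$ and $d=\lfloor N/2\rfloor$.

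Assume now that $N\triangleq K(m-1)\ge n-1$, so that $n+Km\le4N$. By the choice of $c_0$, we have $7T<n-1$. Let $X$, $Y$ and $B$ be as in the proof of Theorem 1.

Fix a matrix $G\in\mathbb R^{(n-1)\times N}$ in which any $n-1$ columns are independent. Scale it so that $\|Gz\|_\infty\le\|Bz\|_\infty/4$ for all $z$. Given a subspace $L$, we minimize $x_0$ subject to the cone constraints of (2), over the affine space

$$x=(x_0;Gz),\qquad y^{(j)}=\big(x_0;(\mathbf 1-Bz)_{[j]}\big),\qquad x_0\in\mathbb R,\ z\in L.\tag{12}$$

Here $[j]$ denotes the $j$-th block of $m-1$ coordinates. By Lemma 1, a query over (12) is a query to $L$.

If $G$ is injective on $L$, then each $y^{(j)}$ is an affine function of $x$. The problem then has the form (2), with $W^{(j)}=\mathrm{Id}$. We arrange this injectivity as follows.

Run the strategy of Proposition 1, and finish with $L'_+=\mathbb Re_0$ and $L'_-=\{0\}$. The bounds on the certificates do not depend on this final choice. By (4),

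$$L^\pm\subseteq\operatorname{span}(z_1,\dots,z_T)+\mathbb R^S$$

for a set $S$ of size $2T+1$. It therefore suffices to keep $G$ injective on $\operatorname{span}(z_1,\dots,z_t)+\mathbb R^S$ for every set $S$ of that size.

This holds for $t=0$. It is preserved if $z_t$ avoids the finitely many subspaces

$$\ker G+\operatorname{span}(z_1,\dots,z_{t-1})+\mathbb R^S.$$

Each of them has codimension at least $n-1-3T>4T$, and hence meets $\mathbb R^{E_t}$ in a proper subspace. The points $z\in\mathbb R^{E_t}$ with $\nabla\phi_t(z)\perp z$ form the boundary of a nondegenerate ellipsoid. A finite union of proper subspaces is nowhere dense in that boundary. As the inequalities in (5) are strict, the point $\hat z$ in Procedure 1 can be chosen outside this union.

For $L^-$, Lemma 6 shows that the optimal value is at least $1$, and this value is attained at $z=0$. For $L^+$, there is a point $z$ with $\|\mathbf 1-Bz\|_\infty\le1/(1+2\epsilon)$. This point satisfies $\|Gz\|_\infty\le1/2$, so the optimal value is at most $1/(1+2\epsilon)$. The two instances give the same answers, and no output is correct for both. □

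The difficulty in these instances does not come from initialization. For every $L$, the point of (12) with $z=0$ and $x_0=100\sqrt N$ is strictly feasible and close to the central path of the barrier used in [4].
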